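# A Second-Moment Proof of the Regret Bounds for Privacy-Budgeted Experimentation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Firms that experiment with an ε-greedy bandit can limit what a displayed option reveals about a visitor by keeping the exploration probability above a floor. Ponte and Ferecatu (2026) turn this floor into a privacy budget and bound the expected regret of a constant and a dynamic strategy for spending it. We give a shorter, complete proof of their privacy guarantee and cumulative regret bounds. The proof assumes independent, stationary rewards in $[0,1]$, exogenous arrivals from finitely many segments, and at least two arms and two visitors. It uses the variance of a sample mean, the likelihood ratio that defines the privacy budget, and the Cauchy–Schwarz inequality. No concentration inequality or union bound is needed. For the constant strategy, we obtain the exploitation term with coefficient 1, as displayed in their main text, where their derivation gives $4\sqrt2$.

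**Keywords:** differential privacy; multi-armed bandits; ε-greedy; regret.

## 1. Introduction

Online retailers learn what to recommend by experimenting on their visitors, and the recommendations they display can disclose what they know about those visitors. Ponte and Ferecatu (2026), henceforth PF, limit this disclosure by randomizing the display. Their regret bounds put a price on the randomization, and they use these bounds to select privacy budgets and divide them among experiments.

Consider Sam, a runner who visits a sporting goods store. The store usually shows Sam the product with the highest click rate among runners so far, and otherwise shows a random product. The store can lose clicks in two ways: the random product may be poor, or the apparent leader may not be the best product. The first loss is easy to bound. The second is harder, because the number of observations behind each click rate is random and depends on earlier clicks.

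The usual analysis handles this difficulty by showing that, with high probability, every product has been explored often enough and every estimate is accurate. We observe that neither fact is needed. If the store picks the wrong leader for Sam, it has overestimated that product or underestimated the best one. Errors in a product's estimate are easy to add up over the occasions on which that product is shown, because each occasion has a different sample size. The remaining concern is that the best product may be underestimated and seldom shown. A privacy budget $\gamma$ controls exactly this: Sam is at most $e^\gamma$ times as likely to see the leader as to see the best product.

We make two contributions. First, we turn this observation into a three-step proof of a regret bound for any fixed exploration schedule with a positive floor (Lemma 1). Second, we deduce PF's main result, which consists of their privacy guarantee and their cumulative regret bounds for both strategies, with one or several segments (Theorem 1). Both results hold for independent, stationary rewards in $[0,1]$, exogenous arrivals, and at least two arms and two visitors. All constants are explicit, and none exceeds its counterpart in PF.

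Section 2 places the argument in the literature. Section 3 sets out the model and results, and Section 4 discusses their scope. Appendices A–D contain the proofs.

## 2. Regret analysis and privacy protection

### 2.1. Analyses of the ε-greedy policy

Auer et al. (2002) analyze ε-greedy by combining a tail bound for rewards with a second tail bound for exploration counts. Slivkins (2019, §1.2) states the $T^{2/3}(K\log T)^{1/3}$ regret bound for the schedule underlying PF's dynamic strategy, and leaves a clean-event proof as an exercise. Foster and Rakhlin (2023) prove a high-probability bound of this order, and Sukenik and Merlis (2026) use exploration counts to analyze an ε-greedy phase. PF also take the clean-event route, treating the concentration of counts and the failure probabilities as standard. A complete proof along these lines needs both tail bounds, a union bound over arms and sample sizes, and a bound on regret when the event fails. Our proof dispenses with all of these.

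Two earlier arguments are closest to ours. Agrawal and Goyal (2013, Lemmas 1 and 2), studying Thompson sampling, compare the probability of playing a bad arm with that of playing the best arm, and sum error probabilities over an arm's own plays. Kveton et al. (2019) extend that analysis to general randomized exploration. We borrow both devices, but apply them to squared errors instead of tail events.

In their treatment of contextual bandits, Foster and Rakhlin (2023) bound ε-greedy regret by cumulative squared estimation error through Cauchy–Schwarz, and we borrow this step too. Their argument multiplies the total error by $K/\varepsilon$. With $K$ unrelated arms that total is of order $K\log T$, which gives $K^{2/3}$ in the final rate. We apply the large multiplier only to the error of the best arm, which recovers $K^{1/3}$. We are not aware of an earlier proof that combines these ideas in this way.

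### 2.2. Privacy of the displayed arm

Randomized response goes back to Warner (1965), and Wang et al. (2016) study its $K$-ary form under differential privacy (Dwork and Roth 2014). PF identify this mechanism with ε-greedy and extend the guarantee across visitors by parallel composition (cf. McSherry 2009). The privacy part of our theorem is their argument in condensed form. We differ in using the privacy inequality a second time, to bound regret.

## 3. Bounding the regret of private experimentation

### 3.1. The experiment

There are $K\ge2$ arms, $J\ge1$ segments, and $T\ge2$ visitors. The firm observes the segment $S_t$ of visitor $t$ on arrival. The sequence of segments is arbitrary but fixed. Random arrivals that are independent of the rewards and the firm's randomization are covered by conditioning on them.

Displaying arm $k$ to a visitor in segment $s$ yields an independent reward from a fixed distribution on $[0,1]$ with mean $\mu_k(s)$. PF's Bernoulli clicks are a special case. Let $Q_t(k,s)$ be the average of all rewards from this arm–segment pair before visitor $t$. The greedy arm $a_t$ maximizes $Q_t(\cdot,S_t)$. Untried arms may be assigned any value, and ties may be broken by any rule that does not look ahead.

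Using fresh randomness, the firm displays a uniformly random arm with probability $\varepsilon_t$ and the greedy arm otherwise. Given the past, $S_t$, and $a_t$, the displayed arm $A_t$ therefore equals $k$ with probability

$$
p_t(k)=\frac{\varepsilon_t}{K}+(1-\varepsilon_t)\mathbf 1\{k=a_t\}. \tag{1}
$$

Regret is $R(T)=\sum_{t=1}^T\bigl(\max_k\mu_k(S_t)-\mu_{A_t}(S_t)\bigr)$. Logarithms are natural.

### 3.2. From exploration to privacy

A privacy level $\xi\ge0$ corresponds to the exploration probability $\varepsilon(\xi)=K/(K-1+e^\xi)$. Define the risk $\xi_t$ of visitor $t$ by $\varepsilon_t=\varepsilon(\xi_t)$. If $\varepsilon_t\ge\varepsilon(\xi)$, then

$$
\frac{1}{K-1+e^\xi}\;\le\;p_t(k)\;\le\;\frac{e^\xi}{K-1+e^\xi}\qquad\text{for every arm }k. \tag{2}
$$

The lower bound follows from (1). The upper bound follows because the other $K-1$ arms also satisfy the lower bound. Comparing one arm across two segments in (2) gives privacy. Comparing two arms for one visitor gives the next result.

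### 3.3. Regret under a floor on exploration

**Lemma 1.** *Suppose there is one segment, $T\ge2$, and $\varepsilon_1,\dots,\varepsilon_T$ are fixed numbers in $[\varepsilon,1]$ with $\varepsilon>0$. Then*

$$
\mathbb E[R(T)]\;\le\;\underbrace{\sum_{t=1}^T\varepsilon_t}_{\text{random displays}}+\underbrace{\sqrt{\frac{K\,T\log T}{\varepsilon}}}_{\text{wrong leaders}}. \tag{3}
$$

The proof is in Appendix B. Intuitively, each arm accumulates squared error of order $\log T$ over its own displays. The errors of the $K-1$ other arms are counted once, and those of the best arm are counted $e^\xi$ times, where $\varepsilon=\varepsilon(\xi)$. These weights add up to $K-1+e^\xi=K/\varepsilon$.

### 3.4. The constant and dynamic strategies

Fix a budget $\gamma\in[0,\infty)$ and write

$$
\varepsilon_\gamma=\varepsilon(\gamma),\qquad h(n)=\Bigl(\frac{K\log n}{n}\Bigr)^{1/3},\qquad n_\gamma=\min\{n\ge3:\ h(n)\le\varepsilon_\gamma\}.
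$$

The function $h$ decreases for $n\ge3$. The *constant strategy* sets $\varepsilon_t=\varepsilon_\gamma$ for all visitors. The *dynamic strategy* gives the $n$th visitor of each segment the exploration probability $\min\{1,\max\{h(n),\varepsilon_\gamma\}\}$ for $n\ge3$. PF allow an unspecified initialization period, and we take the probability to be 1 for $n=1,2$. Appendix D covers other initializations.

**Theorem 1.** *In the model of §3.1, the following statements hold.*

*(i) Privacy. Under either strategy, observing a visitor's displayed arm multiplies a tracker's odds between any two segments for that visitor by at most $e^\gamma$. With the schedule $(\xi_t)$ held fixed, the mechanism that maps a vector of greedy arms to a vector of displayed arms is differentially private with parameter $\max_t\xi_t\le\gamma$.*

*(ii) Constant strategy.*

$$
\mathbb E[R(T)]\le T\varepsilon_\gamma+\sqrt{K-1+e^\gamma}\,\sqrt{J\,T\log T}. \tag{4}
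$$

*(iii) Dynamic strategy with one segment. With $m=\min\{T,n_\gamma\}$,*

$$
\mathbb E[R(T)]\le\underbrace{3\,(Km^2\log m)^{1/3}}_{\text{before the cap}}+\underbrace{(T-m)\varepsilon_\gamma+2\sqrt{K-1+e^\gamma}\,\bigl(\sqrt T-\sqrt m\bigr)\sqrt{\log T}}_{\text{after the cap}}. \tag{5}
$$

*(iv) Dynamic strategy with $J$ segments. With $M=\max\{T-n_\gamma,0\}$,*

$$
\mathbb E[R(T)]\le3\,(KJ\log T)^{1/3}\min\{T,Jn_\gamma\}^{2/3}+M\varepsilon_\gamma+2\sqrt{K-1+e^\gamma}\,\sqrt{J\,M\log T}. \tag{6}
$$

Appendix A proves (i), Appendix C proves (ii), and Appendix D proves (iii) and (iv).

For $J=1$, inequality (4) is exactly PF's Equation (15). Their Appendices H and F derive the one-segment and $J$-segment versions with an additional factor $4\sqrt2$ on the second term. The condition $T\ge2$ cannot be dropped, since that term vanishes at $T=1$.

Inequality (5) gives the dynamic bound in their §3.3.2, where $n_\gamma$ is called $t_\gamma$. Our three coefficients are $3$, $1$, and $2$, compared with $1+2\sqrt2$, $1$, and $4\sqrt2$ in their Appendix I. Inequality (6) gives the segment-specific bound in their Appendix E. When $n_\gamma>T$, the cap never binds, and (6) reduces to the bound $3(KJT^2\log T)^{1/3}$ for uncapped ε-greedy.

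## 4. Discussion

A privacy budget forces the firm to display arms that it believes to be inferior. The same requirement ensures that an underestimated best arm keeps being displayed. Our proof uses this second consequence directly, which explains why the normalizing constant of randomized response, $K-1+e^\gamma$, appears in the regret bounds.

The smaller coefficient also affects the choice of budget. The bound $T\varepsilon+C\sqrt{KT\log T/\varepsilon}$ is minimized at $\varepsilon=(C^2/4)^{1/3}h(T)$ whenever this value is at most 1. With two arms, one segment, and $100{,}000$ visitors, the corresponding budget is about $2.7$ for $C=4\sqrt2$ and about $3.9$ for $C=1$. Both numbers minimize an upper bound, and neither need minimize actual regret.

### 4.1. Limitations and open questions

First, we bound cumulative regret, which is the quantity that PF's elasticities and portfolio problem use. Our argument bypasses their intermediate bound on the regret of a single visitor. It does not reprove that bound or the per-visitor comparison of arm-specific privacy levels in their Appendix J.

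Second, we treat arrivals as exogenous. It would be useful to extend the dynamic bound to arrivals that react to past displays.

Third, the privacy guarantee has the same scope as PF's. It covers a visitor's own display. It does not cover clicks, or the influence of one visitor on the greedy arms of later visitors.

## Appendix A. The privacy guarantee

Both strategies satisfy $\varepsilon_t\ge\varepsilon_\gamma$, so $\xi_t\le\gamma$ and (2) holds with $\xi=\gamma$ for every history and segment. Given the segment and the tracker's prior information, the probability of displaying arm $k$ is an average of values of $p_t(k)$. It therefore lies in the same interval. The endpoints of this interval have ratio $e^\gamma$, and Bayes' rule gives the first claim.

For a fixed vector of greedy arms, the mechanism outputs $(k_1,\dots,k_T)$ with probability $\prod_t p_t(k_t)$. Changing the $t$th greedy arm changes only the $t$th factor, and by (2) it does so by a ratio of at most $e^{\xi_t}$. Summing over any set of outputs proves the second claim. ∎

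## Appendix B. Regret analysis: proof of Lemma 1

Drop the segment from the notation. Let $b$ be an arm with the highest mean, and let $\Delta_t=\mu_b-\mu_{a_t}\in[0,1]$. Choose $\xi\ge0$ with $\varepsilon=\varepsilon(\xi)$, so that $K-1+e^\xi=K/\varepsilon$. Define

$$
W_t(k)=\begin{cases}2\,(Q_t(k)-\mu_k)^2&\text{if arm }k\text{ was displayed before visitor }t,\\[2pt] 1&\text{otherwise.}\end{cases}
$$

**Step 1: Sum each arm's errors over its own displays.** We may draw each arm's rewards in advance and reveal them one display at a time (Lattimore and Szepesvári 2020, §4.6). Let $\bar X_{k,j}$ be the average of the first $j$ draws for arm $k$. When arm $k$ is displayed for the $(j+1)$th time, with $j\ge1$, its current estimate is $\bar X_{k,j}$. Hence, on every sample path,

$$
\sum_{t=1}^T\mathbf 1\{A_t=k\}\,W_t(k)\le1+2\sum_{j=1}^{T-1}(\bar X_{k,j}-\mu_k)^2 .
$$

The variance of $\bar X_{k,j}$ is at most $1/(4j)$, and $W_t(k)$ is known before $A_t$ is drawn. Taking expectations gives

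$$
\mathbb E\sum_{t=1}^Tp_t(k)\,W_t(k)\le1+\frac12\sum_{j=1}^{T-1}\frac1j\le\frac{3+\log T}{2}=:L. \tag{7}
$$

**Step 2: Apply the privacy inequality.** We have $\Delta_t^2\le W_t(a_t)+W_t(b)$. This is immediate if either arm is untried. Otherwise $Q_t(a_t)\ge Q_t(b)$, so

$$
0\le\Delta_t\le\bigl(Q_t(a_t)-\mu_{a_t}\bigr)+\bigl(\mu_b-Q_t(b)\bigr),
$$

and we use $(x+y)^2\le2x^2+2y^2$. By (2), $p_t(a_t)\le e^\xi p_t(b)$. Since $\Delta_t=0$ when $a_t=b$, it follows that

$$
p_t(a_t)\,\Delta_t^2\le\sum_{k\ne b}p_t(k)\,W_t(k)+e^\xi\,p_t(b)\,W_t(b).
$$

Summing over $t$ and applying (7),

$$
\mathbb E\sum_{t=1}^Tp_t(a_t)\,\Delta_t^2\le(K-1+e^\xi)\,L=\frac{KL}{\varepsilon}. \tag{8}
$$

**Step 3: Apply Cauchy–Schwarz.** The conditional expected regret of visitor $t$ is at most $\varepsilon_t+(1-\varepsilon_t)\Delta_t\le\varepsilon_t+p_t(a_t)\Delta_t$. Because $p_t(a_t)\le1$, Cauchy–Schwarz and (8) give

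$$
\mathbb E[R(T)]\le\sum_{t=1}^T\varepsilon_t+\Bigl(T\;\mathbb E\sum_{t=1}^Tp_t(a_t)\Delta_t^2\Bigr)^{1/2}\le\sum_{t=1}^T\varepsilon_t+\sqrt{\frac{KTL}{\varepsilon}}.
$$

For $T\ge21$ we have $L\le\log T$, which proves (3).

For $2\le T\le20$, the bound is trivial. In this range $T\le8\log T$, so $\varepsilon(1-\varepsilon)^2T\le T/4\le K\log T$. The right side of (3) is then at least $\varepsilon T+(1-\varepsilon)T=T\ge R(T)$. ∎

## Appendix C. The bound for the constant strategy

Let $T_s$ be the number of visitors in segment $s$. These visitors form a one-segment experiment, whose expected regret is at most

$$
T_s\varepsilon_\gamma+\sqrt{KT_s\log T/\varepsilon_\gamma}.
$$

For $T_s\ge2$ this follows from Lemma 1. For $T_s=1$ it follows from $K\log T\ge2\log2>1$. Summing over segments and using $\sum_s\sqrt{T_s}\le\sqrt{JT}$ proves (4). ∎

## Appendix D. The bounds for the dynamic strategy

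### D.1. One segment

Put $F=m\,h(m)=(Km^2\log m)^{1/3}$. If $T=2$, then $3F>2$. If $h(m)>1$, then $m<n_\gamma$, so $T=m<F$. In both cases (5) is trivial. We may therefore assume $m\ge3$ and $h(m)\le1$, and we bound the two terms of (3) in turn.

For $n<m$ we have $\varepsilon_n\le(K\log m/n)^{1/3}$. This includes $n=1,2$, because $K\log m>2$. Also $\varepsilon_m\le1\le F/2$, and $\varepsilon_n=\varepsilon_\gamma$ for $m<n\le T$. Since $\sum_{n<m}n^{-1/3}\le\frac32m^{2/3}$,

$$
\sum_{n=1}^T\varepsilon_n\le2F+(T-m)\varepsilon_\gamma. \tag{9}
$$

The schedule is nonincreasing, so Lemma 1 applies with $\varepsilon=\varepsilon_T$. Moreover, $\varepsilon_T\ge\max\{h(m),\varepsilon_\gamma\}$: either $m=T$, or $m=n_\gamma$ and $h(m)\le\varepsilon_\gamma$.

For $3\le x\le T$, the derivative of $\sqrt{x\log x}$ with respect to $\sqrt x$ is $\sqrt{\log x}+1/\sqrt{\log x}\le2\sqrt{\log T}$. Thus

$$
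\sqrt{T\log T}\le\sqrt{m\log m}+2\bigl(\sqrt T-\sqrt m\bigr)\sqrt{\log T}.
$$

Multiply by $\sqrt{K/\varepsilon_T}$ and use $Km\log m/h(m)=F^2$ to obtain

$$
\sqrt{\frac{KT\log T}{\varepsilon_T}}\le F+2\sqrt{\frac K{\varepsilon_\gamma}}\,\bigl(\sqrt T-\sqrt m\bigr)\sqrt{\log T}. \tag{10}
$$

Adding (9) and (10) proves (5). ∎

### D.2. Several segments

Let $m_s=\min\{T_s,n_\gamma\}$ and $r_s=T_s-m_s$. Since $\sqrt{T_s}-\sqrt{m_s}\le\sqrt{r_s}$, inequality (5) bounds the expected regret of segment $s$ by

$$
3(K\log T)^{1/3}m_s^{2/3}+r_s\varepsilon_\gamma+2\sqrt{K r_s\log T/\varepsilon_\gamma}.
$$

This bound also holds trivially when $T_s\le1$. We have $\sum_sm_s\le\min\{T,Jn_\gamma\}$ and $\sum_sr_s\le M$. Summing over segments and using the concavity inequality $\sum_sx_s^\alpha\le J^{1-\alpha}(\sum_sx_s)^\alpha$ for $\alpha=2/3$ and $\alpha=1/2$ proves (6). ∎

### D.3. Other initializations

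Step 1 of Appendix B holds for any display rule. If the first $n_0$ visitors of each segment are treated differently, we omit them from Steps 2 and 3 and charge each one unit of regret. The regret bounds then increase by at most $Jn_0$. For the dynamic strategy with $n_0\le2$ they do not change, because these visitors were already charged one unit each. Part (i) continues to hold if the initial visitors also have $\varepsilon_t\ge\varepsilon_\gamma$.

## References

Agrawal S, Goyal N (2013) Further optimal regret bounds for Thompson sampling. *Proc. AISTATS*. arXiv:1209.3353.

Auer P, Cesa-Bianchi N, Fischer P (2002) Finite-time analysis of the multiarmed bandit problem. *Machine Learning* 47:235–256.

Dwork C, Roth A (2014) The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science* 9(3–4):211–407.

Foster DJ, Rakhlin A (2023) Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730.

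Kveton B, Szepesvári C, Vaswani S, Wen Z, Ghavamzadeh M, Lattimore T (2019) Garbage in, reward out: Bootstrapping exploration in multi-armed bandits. *Proc. ICML*. arXiv:1811.05154.

Lattimore T, Szepesvári C (2020) *Bandit Algorithms* (Cambridge University Press).

McSherry F (2009) Privacy integrated queries: An extensible platform for privacy-preserving data analysis. *Proc. ACM SIGMOD*.

Ponte GR, Ferecatu A (2026) A privacy budgeting framework for online experimentation. arXiv:2608.19944.

Slivkins A (2019) Introduction to multi-armed bandits. *Foundations and Trends in Machine Learning* 12(1–2). arXiv:1904.07272.

Sukenik N, Merlis N (2026) Expected sample complexity in multi-armed bandits. arXiv:2610.09929.

Wang Y, Wu X, Hu D (2016) Using randomized response for differential privacy preserving data collection. *Proc. EDBT/ICDT Workshops*.

Warner SL (1965) Randomized response: A survey technique for eliminating evasive answer bias. *Journal of the American Statistical Association* 60(309):63–69.
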